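# Monotone Equals Positive for Queries over Set-Valued Attributes with Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

Cleaning a database with matching dependencies replaces attribute values by least upper bounds in a lattice. The queries whose answers survive such merges and the arrival of new tuples are those that are monotone w.r.t. semantic domination. Bertossi, Kolahi and Lakshmanan gave a negation-free algebra of monotone queries and left its further study open.

We characterize the monotone queries when values are finite sets merged by union. Our language is the nested relational calculus with negation, the two lattice operations, and aggregation by merging. We show that every monotone query in it is equivalent, up to dominated answers, to a positive query that can be computed from it. For constant-free queries, the same holds over every distributive lattice with a bottom element and infinitely many pairwise disjoint elements. On instances with nonempty values, the original relaxed algebra captures, apart from the empty query, exactly the monotone queries of its extension with difference and comparisons between attributes. For intervals merged by taking their hull, both characterizations fail. Our main tool is an extension of Rossman's homomorphism preservation theorem to first-order queries with nested answers.

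## 1 Introduction

A matching dependency (MD) [12] requires two attribute values to be identified when certain other values are similar. Bertossi, Kolahi and Lakshmanan [7] carry out the identification with a *matching function*, which is the least upper bound of a lattice. Cleaning then moves an instance upwards in an order $\sqsubseteq$ of *semantic domination*. Their approximations of clean answers apply to queries that are monotone in this order.

Ordinary queries, even simple selections, are often not monotone. For this reason [7] introduces a *relaxed relational algebra* $\mathcal{RA}_\preceq$, proves that its queries are monotone, and singles it out for further investigation. The basic question about such a language is the converse one: *does giving up negation lose any monotone query?*

**Example 1.** Let values be sets, merged by union. Enforcing an MD that identifies the phones of tuples with the same name turns $D_0$ into $D_1$.

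| name | phone in $D_0$ | phone in $D_1$ | address |
|---|---|---|---|
| {Al} | {555} | {555} | {Main} |
| {Bea} | {555} | {555, 777} | {Oak} |
| {Bea} | {777} | {555, 777} | {Elm} |

Let $Q_1$ group the tuples by phone and merge the addresses in each group. It returns ({555}, {Main, Oak}) on $D_0$, and no answer on $D_1$ dominates this tuple. So $Q_1$ is not monotone.

Let $Q_2$ take each phone value that is *not* strictly contained in another, and merge the addresses of all tuples whose phone overlaps it. This query uses negation, but it is monotone. Dropping the negated condition only adds dominated answers. ■

There are two reasons to doubt that negation can always be removed. First, the classical analogues are false on finite structures. A sentence can be monotone in a relation without having a form that is positive in it [2], and it can be preserved under extensions without having an existential form [17].

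Second, the main exception to these failures, Rossman's homomorphism preservation theorem [15], concerns flat answers, each witnessed by boundedly many facts. A single answer of $Q_2$ merges unboundedly many tuples.

In summary, our contributions are the following.

- We extend Rossman's theorem to first-order queries that return nested sets, ordered by domination (Theorem 1).
- For sets merged by union, we show that monotone queries are positive up to dominated answers. The language has negation, nesting, binary lub and glb, and aggregation by lub (Theorem 2). For constant-free queries, this extends to all distributive domains with infinitely many pairwise disjoint elements (Theorem 3).
- We show that $\mathcal{RA}_\preceq$ itself is complete. On nonempty set values, adding difference and the selections $A=B$ and $A\preceq B$ yields no new monotone query except the empty one. For constant-free queries, the same rewriting is valid for every matching function, on instances without $\bot$ (Theorem 4).
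- We show that completeness depends on the matching function: it fails for the interval lattice proposed in [7] for numerical attributes (Theorem 5).
- We obtain a homomorphism preservation theorem for the constant-free nested relational calculus (Theorem 6).

Later work on MDs with matching functions has concentrated on specifying and computing clean instances [3, 4]. Syntactic guarantees of monotonicity over lattices are also used in distributed programming [11]. Domination on nested objects is the sub-object order of [5], and containment of positive nested queries under it is studied in [13]. Brinke, Dawar, Grädel and Pago [8] prove preservation theorems in which lattice elements are the truth values of facts. Here they are data, which a query can compare, merge and return. We know of no earlier preservation theorem for semantic domination or for nested answers.

Section 2 fixes notation. Section 3 presents the theorem on nested answers. Section 4 applies it to monotone queries, and Section 5 to complex objects. We conclude in Section 6. All proofs are in the appendix.

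## 2 Background

A *domain* is a lattice $(L,\preceq,\sqcup,\sqcap)$ with a least element $\bot$. Its elements are *values*, and $\sqcup$ is the matching function. Values $a,b$ *overlap*, written $a\bowtie b$, if $a\sqcap b\ne\bot$. Otherwise they are *disjoint*. All attributes range over one domain. Two domains from [7] are central here.

- $\mathsf{Set}$ consists of the finite subsets of a countably infinite set of *tokens*, ordered by inclusion. It corresponds to the union case of Swoosh [6].
- $\mathsf{Int}$ consists of the finite intervals of integers, including the empty one, ordered by inclusion. Here $a\sqcup b$ is the smallest interval containing $a$ and $b$.

*Types* are built from the type of values by products and finite sets. A *relation type* has the form $\{\tau_1\times\dots\times\tau_n\}$, where each $\tau_i$ is the type of values or again a relation type. A schema assigns relation types to finitely many names, and an instance assigns to each name an object of its type. A schema is *flat* if no relation is nested inside another.

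*Domination* $\sqsubseteq$ is $\preceq$ on values and is componentwise on tuples. On sets,
$$X\sqsubseteq Y \iff \forall x\in X\ \exists y\in Y\ \ x\sqsubseteq y .$$
We write $X\simeq Y$ if each dominates the other. For flat relations, this says that they have the same reduced version in the sense of [7].

A query $Q$ is *monotone* if $D\sqsubseteq D'$ implies $Q(D)\sqsubseteq Q(D')$. Queries $Q,Q'$ are *equivalent* if $Q(D)\simeq Q'(D)$ for all $D$. Certain and possible answers are defined in [7] from reduced answers, so equivalent flat queries have the same clean answers under every set of MDs.

All *structures* are finite and possibly empty. Signatures are finite and relational, without nullary symbols. A formula is *existential positive* if it is built from atomic formulas, true and false by $\wedge,\vee,\exists$. Besides Ehrenfeucht–Fraïssé games, we use the following result.

**Rossman's theorem [15].** A first-order sentence that is preserved under homomorphisms between finite structures is equivalent, on finite structures, to an existential positive sentence.

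Thus such a sentence has finitely many finite models such that every finite model receives a homomorphism from one of them. (If the empty structure is a model, it suffices by itself.)

## 3 Homomorphisms and Nested Answers

In this section, objects are built by tuples and finite sets from *atoms*. An atom is an element of a structure, or a *label* that belongs to no structure. Domination is equality on atoms, and is extended as above. Objects of different kinds, and tuples of different lengths, are incomparable. A map between structures acts on objects atom by atom, fixing labels. This action preserves $\sqsubseteq$.

**Definition 1.** A *term* is a variable, a label, a tuple of terms, or a *set term*
$$\bigcup_{i=1}^n\{\,t_i\mid \bar y_i:\varphi_i\,\}\qquad(n\ge0).$$
The $i$-th *comprehension* binds the possibly empty list $\bar y_i$. It collects the values of its *head* $t_i$, a term, for all $\bar y_i$ that satisfy the first-order formula $\varphi_i$. A term is *positive* if all its formulas are existential positive. We write $t^{\mathbf A}(\bar a)$ for the value of $t$ in $\mathbf A$ at $\bar a$. A closed term is *preserved* if $h(t^{\mathbf A})\sqsubseteq t^{\mathbf B}$ for every homomorphism $h:\mathbf A\to\mathbf B$. ■

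**Example 2.** Let $\varphi(x)$ say that the out-neighbourhood of $x$ in a digraph is maximal under inclusion. The term $\{\{y\mid y:E(x,y)\}\mid x:\varphi(x)\}$ is preserved, although $\varphi$ is not preserved under homomorphisms. Rossman's theorem therefore cannot be applied to a term one formula at a time. ■

**Theorem 1.** From a closed set term $t$ one can compute a positive closed set term $t^+$ such that $t$ is preserved iff $t^{\mathbf A}\simeq (t^+)^{\mathbf A}$ for all finite structures $\mathbf A$. ■

The proof has two parts. We first show that the *entire* answer $t^{\mathbf A}$, however large, is witnessed by one structure whose tree-depth depends only on $t$. Rossman's theorem supplies a minimal witness, and a Cai–Fürer–Immerman construction [10] bounds its tree-depth. Applying that construction to a minimal model is the idea of Rossman's equi-rank theorem [16].

We then map this witness into a tree-shaped unfolding of $\mathbf A$, a variant of the unravelling of [1]. In the unfolding, the truth of a formula depends only on the positions of its arguments in the tree. Negation can thus be evaluated in advance.

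## 4 Monotone Queries

For flat instances, viewed as sets of tuples, monotonicity has a direct meaning in data cleaning. Call it a *merge step* to replace the values of one attribute in two tuples by their lub, as the enforcement of an MD does.

**Proposition 1.** A query on a flat schema is monotone iff $Q(D)\sqsubseteq Q(D')$ whenever $D'$ results from $D$ by one insertion or one merge step. ■

Our language adds the lattice operations to the nested relational calculus of [9].

**Definition 2.** The *merge calculus* $\mathcal{MC}$ has the following well-typed expressions $e$ and conditions $\gamma$, where $a$ ranges over values:
$$
\begin{aligned}
e::={}&x\mid(e,\dots,e)\mid e.i\mid\emptyset\mid\{e\}\mid e\cup e\mid\textstyle\bigcup_{x\in e}e\mid e\ \mathsf{where}\ \gamma\\
&\mid a\mid e\sqcup e\mid e\sqcap e\mid\textstyle\bigsqcup e,\\
\gamma::={}&e\preceq e\mid e=\emptyset\mid\neg\gamma .
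\end{aligned}
$$
The set $e\ \mathsf{where}\ \gamma$ equals $e$ if $\gamma$ holds, and is empty otherwise. The aggregate $\bigsqcup e$ merges a set of values, with $\bigsqcup\emptyset=\bot$. Values are a base type, so $\bigcup_{x\in e}$ cannot iterate over the tokens inside a value.

A *query* is an expression of set type whose free variables are relation names. It is *positive* if each of its conditions has the form $a\preceq e$ or $e\not\preceq a$, for a constant $a$. It is *constant-free* if it has no constant other than $\bot$. ■

Equality at all types, difference of relations, grouping and the removal of dominated tuples are all expressible in $\mathcal{MC}$. The two positive conditions say that a value is large, and they stay true when it grows. In particular, overlap is the positive condition $e\sqcap e'\not\preceq\bot$. By induction, positive expressions are monotone over every domain. Our main result is the converse for $\mathsf{Set}$.

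**Theorem 2.** From an $\mathcal{MC}$ query $Q$ over $\mathsf{Set}$ one can compute a positive query $Q^+$ such that $Q$ is monotone iff it is equivalent to $Q^+$. If $Q$ is constant-free, so is $Q^+$. ■

Monotonicity itself is undecidable. Indeed, for a Boolean relational algebra query $q$ and a new relation $Z$, the query "$q$ holds and $Z$ is empty" is monotone iff $q$ has no finite model. Theorem 2 gives a decidable syntax that nevertheless expresses every monotone query of the calculus.

**Theorem 3.** Let $L$ be a distributive domain with infinitely many pairwise disjoint elements, and let $Q$ be a constant-free $\mathcal{MC}$ query. Then $Q$ is monotone over $L$ iff it is equivalent to $Q^+$ over $L$. In that case $Q$ and $Q^+$ are equivalent over every distributive domain. ■

This covers finite bags merged by maximum multiplicity, fuzzy sets over an infinite universe, and finite unions of integer intervals.

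### 4.1 Completeness of the relaxed algebra

The algebra $\mathcal{RA}_\preceq$ of [7] has the operators $\pi,\times,\cup$ and the selections $\sigma_{a\preceq A}$ and $\sigma_{A\bowtie B}$, on flat schemas. We let projections reorder and repeat columns. Let $\mathcal{RA}^{\neg}_\preceq$ add difference and the selections $\sigma_{A=B}$ and $\sigma_{A\preceq B}$. It contains all of constant-free relational algebra. As in the union case of [7], we consider here instances in which $\bot$ does not occur.

**Theorem 4.** Restrict monotonicity and equivalence to instances without $\bot$. An $\mathcal{RA}^\neg_\preceq$ query is monotone over $\mathsf{Set}$ iff it is always empty or is equivalent to an $\mathcal{RA}_\preceq$ query. If it is monotone and constant-free, the same equivalence holds over every domain. ■

So a constant-free query of this algebra that is monotone for union is monotone for every matching function, distributive or not. The selection $A=a$ is omitted on purpose. With it one can ask that $A$ strictly dominate $a$, which calls for the additional positive condition $A\not\preceq a$ of Definition 2.

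### 4.2 Merging intervals

The hypothesis on the domain cannot simply be dropped. Overlaps between intervals can encode a linear order, and this makes a form of reachability first-order.

**Theorem 5.** Over $\mathsf{Int}$ there is a monotone, constant-free Boolean $\mathcal{RA}^\neg_\preceq$ query that is equivalent to no positive $\mathcal{MC}$ query, even on instances without $\bot$. ■

Theorems 3 and 5 separate two natural ways of merging numerical ranges. If we keep their union, constant-free monotone queries never need negation. If we replace them by their hull, some do.

## 5 Preservation for Complex Objects

The usual nested relational calculus $\mathcal{NRC}$ [9] has atoms in place of lattice values. Its constant-free version is obtained from Definition 2 by deleting the second line of the grammar and replacing $e\preceq e$ by equality of atoms. A query is *positive* if all its conditions are unnegated equalities of atoms. It is *preserved under homomorphisms* if $h(D)\sqsubseteq D'$ implies $h(Q(D))\sqsubseteq Q(D')$ for every map $h$ on atoms.

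**Theorem 6.** A constant-free $\mathcal{NRC}$ query is preserved under homomorphisms on finite instances iff it is equivalent, up to $\simeq$, to a positive $\mathcal{NRC}$ query. ■

For flat inputs and outputs, $\simeq$ is equality, and the statement reduces to Rossman's theorem.

## 6 Conclusions

For set values merged by union, positivity accounts for all monotonicity in the merge calculus, including queries with aggregation and nested answers. In its own flat setting, the relaxed algebra of [7] is already complete. Both facts depend on the matching function, as intervals show.

Three questions remain. We do not have an exact description of the lattices for which monotone queries are positive. We do not know whether Theorem 2 survives the addition of glb aggregates. Finally, our construction gives no elementary bound on the size of $Q^+$, and it would be useful to identify classes of queries with small positive forms.

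## Appendix: Proofs

### Proof of Theorem 1

Positive terms are preserved, by induction, and hence so are terms equivalent to them. It remains to construct $t^+$ and to prove the other direction.

The *rank* of a variable or label is $0$. The rank of a tuple is the largest rank of its components. The rank of a set term is the maximum of $|\bar y_i|+\max(\mathrm{rank}(t_i),\mathrm{qr}(\varphi_i))$, where qr is quantifier rank. Fix $r\ge1$ that is at least the rank of $t$.

Given maps $f:\mathbf B\to Z$ and $f':\mathbf B'\to Z$, the *game over $Z$* is the Ehrenfeucht–Fraïssé game in which corresponding elements must also have the same image in $Z$.

**Lemma 1.** If Duplicator wins the $j$-round game over $Z$ on $(\mathbf B,\bar b)$ and $(\mathbf B',\bar b')$, then $f(u^{\mathbf B}(\bar b))=f'(u^{\mathbf B'}(\bar b'))$ for every term $u$ of rank at most $j$.

*Proof.* We use induction on $u$. Only set terms need an argument. Let $\bar c$ satisfy $\varphi_i$ in $(\mathbf B,\bar b)$, and let $\bar c'$ be Duplicator's reply to it. Enough rounds remain to conclude that $\bar c'$ satisfies $\varphi_i$ and, by induction, that the two values of the head have the same image. This gives one inclusion, and the other is symmetric. □

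The *Gaifman graph* of a structure joins two distinct elements if they occur in a common fact. The *tree-depth* of a graph is the least number of levels of a rooted forest on its vertices in which the ends of every edge lie on a common branch. It is the maximum of the tree-depths of the components, and deleting a vertex lowers it by at most one. The tree-depth of a structure is that of its Gaifman graph.

A *section* of a homomorphism $\pi$ is a homomorphism $g$ with $\pi g=\mathrm{id}$. The next lemma is in substance known [10, 16]. We prove it with the version of the construction in [14, Section 3].

**Lemma 2.** If $\mathbf C$ has tree-depth greater than $r$, there are homomorphisms $\pi_0:\mathbf C_0\to\mathbf C$ and $\pi_1:\mathbf C_1\to\mathbf C$ such that $\pi_0$ has a section, $\pi_1$ has none, and Duplicator wins the $r$-round game over $\mathbf C$ on $\mathbf C_0,\mathbf C_1$.

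*Proof.* Let $G$ be the Gaifman graph, and let $\delta(v)$ be the set of edges at $v$. Consider pairs $(v,\xi)$ with $\xi:\delta(v)\to\mathbb F_2$. A tuple $((v_i,\xi_i))_i$ is put in a relation $R$ if $(v_i)_i\in R^{\mathbf C}$ and any two of the $\xi_i$ agree on their common edges.

The structure $\mathbf C_0$ consists of the pairs with $\sum\xi=0$. For a vertex $u$, the structure $\mathbf C[u]$ is defined in the same way, except that $\sum\xi=1$ is required when $v=u$. Choose $w$ in a component of tree-depth greater than $r$, and set $\mathbf C_1=\mathbf C[w]$. The maps $\pi_i$ are the first projections.

The map $v\mapsto(v,0)$ is a section of $\pi_0$. A section $v\mapsto(v,\xi_v)$ of $\pi_1$ would give each edge the same bit at both ends, because the edge comes from a fact. Then $\sum_v\sum\xi_v=0$, whereas this sum is $1$.

Given a simple path from $u$ to $u'$, flip the bit of each of its edges in every pair. This is an isomorphism $\mathbf C[u]\to\mathbf C[u']$ over $\mathbf C$, and it fixes all pairs over vertices outside the path.

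Let $X$ be the set of vertices under the elements played so far, with $j$ rounds left. Duplicator maintains:

- a vertex $u$ in a component $H$ of $G-X$ of tree-depth greater than $j$;
- an isomorphism $\iota:\mathbf C_1\to\mathbf C[u]$ over $\mathbf C$ that sends the elements played in $\mathbf C_1$ to the pairs played in $\mathbf C_0$.

Initially $u=w$. Suppose Spoiler plays over $v$. Then $H-v$ has a component of tree-depth greater than $j-1$. Duplicator picks $u'$ in it and composes $\iota$ with the flip along a path in $H$ from $u$ to $u'$. This path avoids $X$. Since $u'\ne v$, the structures $\mathbf C_0$ and $\mathbf C[u']$ have the same pairs over $v$, so she can reply according to the new $\iota$. She wins because $\mathbf C_0$ and $\mathbf C[u]$ coincide over $X$. □

**Lemma 3.** If $t$ is preserved, then for every $\mathbf A$ there is a homomorphism $h:\mathbf C\to\mathbf A$ such that $\mathbf C$ has tree-depth at most $r$ and $t^{\mathbf A}\sqsubseteq h(t^{\mathbf C})$.

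*Proof.* Call $(\mathbf C,h)$ a *witness* if $h:\mathbf C\to\mathbf A$ is a homomorphism and $t^{\mathbf A}\sqsubseteq h(t^{\mathbf C})$. The identity on $\mathbf A$ gives a witness. An *arrow* $(\mathbf C,h)\to(\mathbf C',h')$ is a homomorphism $g$ with $h'g=h$. Since $t$ is preserved, the target of an arrow from a witness is a witness.

Add a unary symbol $Z_a$ for each $a\in\mathbf A$. For a structure $\mathbf B$ in the enlarged signature, let $\mathbf B^*$ be the substructure of the product $\mathbf B\times\mathbf A$, in the original signature, on $\{(b,a):b\in Z_a\}$. Equip it with the second projection. Let $\mathcal W$ be the class of those $\mathbf B$ for which $\mathbf B^*$ is a witness.

A homomorphism $\mathbf B\to\mathbf B'$ induces an arrow $\mathbf B^*\to\mathbf B'^*$, so $\mathcal W$ is closed under homomorphisms. A winning strategy for $r$ rounds on $\mathbf B,\mathbf B'$ gives one over $\mathbf A$ on $\mathbf B^*,\mathbf B'^*$, by copying second coordinates. By Lemma 1, $\mathcal W$ is closed under $r$-round equivalence, and is therefore first-order definable.

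By Rossman's theorem, there are $\mathbf B_1,\dots,\mathbf B_m\in\mathcal W$ such that each member of $\mathcal W$ receives a homomorphism from one of them. Every witness $(\mathbf C,h)$ is isomorphic to some $\mathbf B^*$: expand $\mathbf C$ by $Z_a=h^{-1}(a)$. Hence every witness receives an arrow from some $\mathbf B_i^*$.

Call a witness *minimal* if it has an arrow to every witness that has an arrow to it. A $\mathbf B_i^*$ that is minimal among $\mathbf B_1^*,\dots,\mathbf B_m^*$ is minimal among all witnesses. Choose a minimal witness $(\mathbf C,h)$ with the fewest elements. The image of an arrow from it to itself is again a minimal witness. Every such arrow is therefore a bijection and, by finiteness, an automorphism.

Suppose $\mathbf C$ has tree-depth greater than $r$, and apply Lemma 2. The section of $\pi_0$ is an arrow, so $(\mathbf C_0,h\pi_0)$ is a witness. Lemma 1 gives $\pi_0(t^{\mathbf C_0})=\pi_1(t^{\mathbf C_1})$, so $(\mathbf C_1,h\pi_1)$ is a witness too. It has the arrow $\pi_1$ to $(\mathbf C,h)$, and minimality gives an arrow $g$ in the other direction. Then $\pi_1g$ is an automorphism, and $g(\pi_1g)^{-1}$ is a section of $\pi_1$. This is a contradiction. □

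*Unfoldings.* For $i=r,\dots,0$, an *$i$-shape* is a pair $s=(\Gamma_s,\mathrm{Ch}_s)$. Here $\Gamma_s$ is a set of relational atomic formulas in $x_1,\dots,x_i$, each mentioning $x_i$, and $\mathrm{Ch}_s$ is a set of $(i+1)$-shapes. The first set is empty if $i=0$, and the second is empty if $i=r$. There are finitely many shapes. Define the existential positive formula
$$\theta_s(x_1,\dots,x_i)=\bigwedge\Gamma_s\ \wedge\bigwedge_{s'\in\mathrm{Ch}_s}\exists x_{i+1}\,\theta_{s'}.$$

Let $s=s_0$ be a $0$-shape with $\mathbf A\models\theta_s$. The elements of $\mathbf U_s(\mathbf A)$ are the sequences
$$u=(s_1,a_1,n_1)\cdots(s_i,a_i,n_i),\qquad 1\le i\le r,$$
such that $s_j\in\mathrm{Ch}_{s_{j-1}}$, $\mathbf A\models\theta_{s_j}(a_1,\dots,a_j)$ and $n_j\in\{1,\dots,r\}$ for all $j$. For each such $u$ and each $R(x_{j_1},\dots,x_{j_l})\in\Gamma_{s_i}$, put in $R$ the tuple of prefixes of $u$ of lengths $j_1,\dots,j_l$. The map $\varepsilon(u)=a_i$ is a homomorphism to $\mathbf A$.

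**Lemma 4.** For each $0$-shape $s$ one can compute a positive closed set term $t_s$ such that $t_s^{\mathbf A}=\varepsilon(t^{\mathbf U_s(\mathbf A)})$ whenever $\mathbf A\models\theta_s$.

*Proof.* In a labelled forest, the *layout* of a tuple of nodes is the subforest formed by these nodes and their ancestors, with the positions of the tuple marked, up to isomorphism. View $\mathbf U_s(\mathbf A)$ as a forest under the prefix order, and label each node by its last shape. We consider the layouts of at most $r$ variables whose labels respect the sets $\mathrm{Ch}$, starting from $s$. There are finitely many.

A *filling* of a layout assigns elements of $\mathbf A$ to its nodes so that, for each node with label $s'$, the formula $\theta_{s'}$ holds along the branch to that node. A tuple $\bar u$ fills its layout through $\varepsilon$. Suppose $\bar u$ has layout $\Lambda$, and $\Lambda'$ extends $\Lambda$ to more variables. Then:

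1. The filling of $\bar u$ extends to a filling of $\Lambda'$.
2. Every such extension is the filling of a tuple $\bar u\bar u'$ with layout $\Lambda'$.

For (1), fill the new nodes from the top down, using the conjuncts $\exists x_{i+1}\theta_{s'}$. For (2), note that $\Lambda'$ has at most $r$ roots and at most $r$ children per node. So the numbers $n_j$ can be chosen to keep each new node distinct from its siblings.

The layout of a tuple determines which atomic formulas it satisfies. By (1) and (2), Duplicator can keep layouts equal between $\mathbf U_s(\mathbf A)$ and $\mathbf U_s(\mathbf A')$, for any two models $\mathbf A,\mathbf A'$ of $\theta_s$. Thus, if $|\bar u|+\mathrm{qr}(\varphi)\le r$, the truth of $\varphi(\bar u)$ depends only on $s$ and on the layout $\Lambda$ of $\bar u$. We write $\Lambda\models\varphi$. This is decidable: take for $\mathbf A$ the one-element structure with all relations full.

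Now consider a subterm $p$ of $t$ and a layout $\Lambda$ of the variables in scope. We define a positive term $p_\Lambda$ with one free variable $z_\nu$ for each node $\nu$ of $\Lambda$. A variable is replaced by the $z_\nu$ of its node. Labels, tuples and unions are kept. A comprehension $\{q\mid\bar y:\varphi\}$ becomes
$$\bigcup_{\Lambda'}\Big\{\,q_{\Lambda'}\ \Big|\ (z_\nu)_{\nu\text{ new}}:\bigwedge_{\nu\text{ new}}\theta_{\mathrm{label}(\nu)}(\bar z_{\le\nu})\Big\}.$$
Here $\Lambda'$ ranges over the extensions of $\Lambda$ to $\bar y$ with $\Lambda'\models\varphi$, and $\bar z_{\le\nu}$ lists the variables on the branch to $\nu$.

The displayed condition describes exactly the extensions of the given filling to $\Lambda'$. By (2) and induction, the value of $p_\Lambda$ at the filling of $\bar u$ is $\varepsilon(p^{\mathbf U_s(\mathbf A)}(\bar u))$. Take $t_s=t_\Lambda$ for the empty layout. □

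Let $t^+$ be the union of all the $t_s$, with $\theta_s$ conjoined to the outermost conditions of $t_s$. Then
$$(t^+)^{\mathbf A}=\bigcup_{s:\ \mathbf A\models\theta_s}\varepsilon\big(t^{\mathbf U_s(\mathbf A)}\big).$$
Assume that $t$ is preserved. Each set in this union is dominated by $t^{\mathbf A}$, so $(t^+)^{\mathbf A}\sqsubseteq t^{\mathbf A}$.

For the converse, take $(\mathbf C,h)$ from Lemma 3, with a forest of at most $r$ levels witnessing its tree-depth. Assign shapes from the leaves upwards. The shape $s(v_i)$ of a node with branch $v_1,\dots,v_i$ consists of the relational atomic formulas that mention $x_i$ and hold of this branch, together with the shapes of its children. Let $s$ be the $0$-shape whose children are the shapes of the roots.

Each branch satisfies its formula $\theta$ in $\mathbf C$, and its image under $h$ does so in $\mathbf A$. Likewise $\mathbf A\models\theta_s$. Every fact of $\mathbf C$ lies on a branch. Hence
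$$g(v_i)=(s(v_1),h(v_1),1)\cdots(s(v_i),h(v_i),1)$$
defines a homomorphism $\mathbf C\to\mathbf U_s(\mathbf A)$ with $\varepsilon g=h$. Therefore
$$t^{\mathbf A}\sqsubseteq\varepsilon g(t^{\mathbf C})\sqsubseteq\varepsilon\big(t^{\mathbf U_s(\mathbf A)}\big)\sqsubseteq(t^+)^{\mathbf A}.\qquad■$$

### Proof of Proposition 1

Both operations move an instance upwards, which gives one direction.

For the other, note that one value of a tuple can be raised by inserting a copy with the larger value and merging the two. Let $D\sqsubseteq D'$. Raise a tuple outside $D'$, one attribute at a time, to a tuple of $D'$ that dominates it. This reduces the number of tuples outside $D'$. Repeat until there are none, and then insert the missing tuples of $D'$. Transitivity gives $Q(D)\sqsubseteq Q(D')$. ■

### Proof of Theorem 2

A query equivalent to a positive one is monotone. We construct $Q^+$ and prove the other direction.

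Let $K$ be the union of the constants of $Q$. By induction, $Q$ commutes with every lattice embedding that fixes $\bot$ and its constants. Such embeddings preserve and reflect $\sqsubseteq$. In particular, tokens outside $K$ can be renamed freely. We regard the members of $K$ as labels, and we also use tuples of atoms as tokens. The domination of Section 3 is inclusion on sets of such tokens, so the two notions of domination agree.

A *substitution* $\mu$ maps each token to a nonempty finite set of tokens, with $\mu(c)=\{c\}$ for $c\in K$ and $\mu(g)\cap K=\emptyset$ for $g\notin K$. It acts on values by $\mu(X)=\bigcup_{g\in X}\mu(g)$, and thereby on objects.

**Lemma 5.** If $Q$ is monotone, $\mu$ is a substitution and $\mu(I)\sqsubseteq D$, then $\mu(Q(I))\sqsubseteq Q(D)$.

*Proof.* Let $V$ consist of $K$ and the tokens of $I$. Let $W$ consist of $\mu(V)$ and the tokens of $D$. With $*$ a new symbol, put
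$$Z=\{(g,u):g\in V,\ u\in\mu(g)\}\ \cup\ \{(*,u):u\in W\setminus K\},$$
and identify $(c,c)$ with $c$ for $c\in K$. For $X\subseteq V$ and $Y\subseteq W$, define
$$i(X)=\{(g,u)\in Z:g\in X\},\qquad j(Y)=\{(g,u)\in Z:u\in Y\}.$$
Both maps are lattice embeddings that fix the subsets of $K$. Moreover, $\mu(X)\subseteq Y$ iff $i(X)\subseteq j(Y)$. By induction on types, $\mu(o)\sqsubseteq o'$ iff $i(o)\sqsubseteq j(o')$. Hence $i(I)\sqsubseteq j(D)$, and
$$i(Q(I))=Q(i(I))\sqsubseteq Q(j(D))=j(Q(D)).$$
This is equivalent to the claim. □

*Structures as instances.* A *place* is an occurrence of a relation type in the schema. An *attribute* is a value field of a place. Let $k=2^m$, where $m$ is the number of occurrences of $\sqcap$ in $Q$. We use the signature with the following symbols:

- $\mathrm{Row}_p$ for each place $p$, unary if $p$ is outermost and binary otherwise;
- a unary $\mathrm{Has}_{\alpha,c}$ for each attribute $\alpha$ and each $c\in K$;
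- an $l$-ary $\mathrm{Ov}_{\bar\alpha}$ for each list $\bar\alpha$ of $l$ attributes, $1\le l\le k$.

Treating $\bar\alpha$ as a label, define the positive terms
$$\mathrm{val}_\alpha(y)=\bigcup_{c\in K}\{c\mid\ :\mathrm{Has}_{\alpha,c}(y)\}\ \cup\bigcup_{\bar\alpha,i:\ \alpha_i=\alpha}\{(\bar\alpha,\bar x)\mid\bar x:\mathrm{Ov}_{\bar\alpha}(\bar x)\wedge x_i=y\},$$
$$\mathrm{rel}_p(x)=\{\mathrm{row}_p(y)\mid y:\mathrm{Row}_p(x,y)\}.$$
The argument $x$ is omitted for outermost places. The tuple $\mathrm{row}_p(y)$ has $\mathrm{val}_\alpha(y)$ at each attribute $\alpha$ of $p$, and $\mathrm{rel}_q(y)$ at each place $q$ directly inside $p$.

The outermost terms $\mathrm{rel}_p$ turn any structure $\mathbf A$ into an instance $I(\mathbf A)$. Each overlap fact becomes a token, shared by just the values that the fact mentions.

**Lemma 6.** One can compute a closed set term $t$ with $t^{\mathbf A}=Q(I(\mathbf A))$ for all $\mathbf A$. If $Q$ is monotone, then $t$ is preserved.

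*Proof.* The first claim is the usual normalization of comprehensions, as in [18]. We represent tuples by tuples of terms, sets by set terms, and values by set terms whose heads denote tokens. We show by induction on $e$ that substituting such terms for its free variables again gives a term of this form.

Tuples, projections, constants, singletons and both binary unions are immediate. Emptiness of a set and inclusion between values are first-order, so a $\mathsf{where}$ clause adds a conjunct to each comprehension. For $e\sqcap e'$, the added conjunct says that the head belongs to $e'$.

For $\bigcup_{x\in e}e'$, write $e$ as $\bigcup_i\{u_i\mid\bar y_i:\varphi_i\}$, and write $e'$ with $u_i$ substituted for $x$ as $\bigcup_j\{u_{ij}\mid\bar z_{ij}:\psi_{ij}\}$. The result is $\bigcup_{i,j}\{u_{ij}\mid\bar y_i\bar z_{ij}:\varphi_i\wedge\psi_{ij}\}$. The aggregate $\bigsqcup e$ is flattened in the same way.

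A homomorphism $h:\mathbf A\to\mathbf B$ acts on tokens as a substitution with singleton images. Since $I$ is defined by positive terms, $h(I(\mathbf A))\sqsubseteq I(\mathbf B)$. Lemma 5 now gives the second claim. □

*Instances as structures.* For an instance $D$ and $N\ge1$, form a forest as follows. Its roots are $N$ copies of each tuple of each outermost relation. The children of a node are $N$ copies of each tuple in each of its relation-valued fields. Nodes are labelled by their places. A *cell* is a node $x$ together with an attribute $\alpha$ of its place, and $x[\alpha]$ is its value. For other attributes, put $x[\alpha]=\emptyset$.

The structure $\mathbf A_N(D)$ has these nodes as its elements. The relations $\mathrm{Row}_p$ record the roots and the parent–child pairs, according to the place of the root or child. Furthermore,
$$\mathrm{Has}_{\alpha,c}(x)\iff c\in x[\alpha],\qquad \mathrm{Ov}_{\bar\alpha}(\bar x)\iff\bigcap_i x_i[\alpha_i]\not\subseteq K .$$
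Define $\rho(c)=\{c\}$ for $c\in K$, and $\rho(\bar\alpha,\bar x)=\bigcap_i x_i[\alpha_i]$. Extend $\rho$ to values by union, and then to objects.

**Lemma 7.** If $Q$ is monotone, then $Q(D)\simeq\rho(Q(I))$, where $I=I(\mathbf A_N(D))$.

*Proof.* On $K$ and the tokens of $I$, let $\mu$ agree with $\rho$, except that $\mu(\bar\alpha,\bar x)=\rho(\bar\alpha,\bar x)\setminus K$. This is a substitution. We may assume that $I$ and $D$ share no token outside $K$.

A *polynomial of degree at most $d$* is a finite union of monomials. Each monomial is a nonempty intersection whose factors are subsets of $K$ and at most $d$ cells. Write $P_D$ for the value of $P$ when cells are read as $x[\alpha]$, and $P_I$ for its value when they are read as $\mathrm{val}_\alpha(x)$. For degree at most $k$, we claim
$$\mu(P_I)=\rho(P_I)=P_D.\tag{1}$$
It suffices to treat a monomial. A token $g\in P_I$ belongs to every factor, so $\rho(g)$ is contained in every factor of $P_D$. This gives $\mu(P_I)\subseteq\rho(P_I)\subseteq P_D$.

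Conversely, let $u\in P_D$. If $u\in K$, then $u\in P_I$. Otherwise the monomial has no constant factor, and its cells form a fact $\mathrm{Ov}_{\bar\alpha}(\bar x)$. The token of this fact belongs to $P_I$, and its image under $\mu$ contains $u$. This proves (1).

Applied to single cells, (1) gives $\mu(I)=D$. By Lemma 5, $\mu(Q(I))\sqsubseteq Q(D)$.

For the reverse inequality, put $\lambda(X)=X\cup\mu(X)$. This map preserves unions and fixes subsets of $K$. It preserves and reflects inclusion, because deleting the tokens of $D$ outside $K$ recovers $X$.

If $X=P_I$ and $Y=P'_I$, where the degrees add up to at most $k$, then (1) gives $\mu(X\cap Y)=\mu(X)\cap\mu(Y)$. The sets $X\cap\mu(Y)$ and $\mu(X)\cap Y$ lie in $K$, and hence in $X\cap Y$. Thus $\lambda(X\cap Y)=\lambda(X)\cap\lambda(Y)$.

Every intersection computed by $Q$ on $I$ is of this kind. Indeed, by induction, an expression with $j$ occurrences of $\sqcap$, applied to values of degree at most $d$, computes only values of degree at most $2^jd$. Here degrees are added at intersections, and $2^{j_1}+2^{j_2}\le2^{j_1+j_2+1}$. In $\bigcup_{x\in e}e'$, the factors for $e$ and $e'$ multiply.

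It follows that $\lambda$ commutes with every step of the evaluation, so $Q(\lambda(I))=\lambda(Q(I))$. Since $D=\mu(I)\sqsubseteq\lambda(I)$, monotonicity gives $Q(D)\sqsubseteq\lambda(Q(I))$. Now delete from both sides all tokens that are neither in $D$ nor in $K$. We obtain $Q(D)\sqsubseteq\mu(Q(I))$.

Finally, all values in $Q(I)$ have degree at most $k$. So $\mu(Q(I))=\rho(Q(I))$ by (1). □

Let $t^+$ be given by Theorem 1 for the term $t$ of Lemma 6. Its construction keeps the form of all heads, so it has the same type as $t$. Split disjunctions into unions, and move existential variables into the lists bound by comprehensions. All conditions are then conjunctions of atomic formulas. Let $N\ge1$ bound the number of variables in scope anywhere in the resulting term.

**Lemma 8.** One can compute a positive query $Q^+$ such that $Q^+(D)=\rho\big((t^+)^{\mathbf A_N(D)}\big)$ for all $D$.

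*Proof.* We use layouts again, now in the forest of $\mathbf A_N(D)$. We translate a subterm, together with a layout of the variables in scope, into an expression. The expression has one variable $w_\nu$ for each node $\nu$ of the layout, standing for the tuple of which that node is a copy. Write $w_x$ for the variable of the node of $x$.

A comprehension becomes a finite union over the extensions of the layout to its bound variables. The new nodes are bound from the top down. A root is bound by $\bigcup_{w_\nu\in R}$ for its relation $R$. Any other node is bound by a union over the appropriate field of its parent.

Equalities and formulas $\mathrm{Row}_p$ are decided by the layout, and we discard the layouts in which one of them fails. The formula $\mathrm{Has}_{\alpha,c}(x)$ becomes $\{c\}\preceq w_x.\alpha$, and $\mathrm{Ov}_{\bar\alpha}(\bar x)$ becomes
$$w_{x_1}.\alpha_1\sqcap\dots\sqcap w_{x_l}.\alpha_l\not\preceq K .$$
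A field that does not exist at the given place is read as $\bot$.

Tuples are translated componentwise. In a term that represents a value, the head $c$ becomes the constant $\{c\}$, and the head $(\bar\alpha,\bar x)$ becomes the intersection just displayed. We then apply $\bigsqcup$ to the resulting set of values. This computes $\rho$.

Each assignment to the bound variables of a comprehension yields an extended layout and a binding of the new $w_\nu$. Conversely, every such binding arises from an assignment with exactly that layout. This is because the layout has at most $N$ roots and at most $N$ children per node, so an unused copy of the chosen tuple is always available. The translation is therefore exact, by induction, and it uses only positive conditions. □

If $Q$ is monotone, then for $\mathbf A=\mathbf A_N(D)$, Lemmas 6–8 and Theorem 1 give
$$Q(D)\simeq\rho(t^{\mathbf A})\simeq\rho\big((t^+)^{\mathbf A}\big)=Q^+(D).$$
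The construction of $Q^+$ did not use monotonicity. All its constants are subsets of $K$, so it is constant-free when $Q$ is. ■

### Proof of Theorem 3

Choose pairwise disjoint elements $l_u\ne\bot$ of $L$, one for each token $u$. By distributivity, $X\mapsto\bigsqcup_{u\in X}l_u$ is a lattice embedding of $\mathsf{Set}$ into $L$ that preserves $\bot$. If $Q$ is monotone over $L$, it is therefore monotone over $\mathsf{Set}$. By Theorem 2 it is equivalent to $Q^+$ there.

Now let $D$ be an instance over any distributive domain. Its values and $\bot$ generate a finite distributive lattice. By Birkhoff's representation theorem, this lattice embeds into $\mathsf{Set}$ with $\bot\mapsto\emptyset$. Both queries commute with the embedding, so $Q(D)\simeq Q^+(D)$.

The converse holds because $Q^+$ is positive. ■

### Proof of Theorem 4

Only the direction from monotonicity needs proof. View $Q$ as an $\mathcal{MC}$ query. Its only intersections are between two input values, and every value it returns is an input value. We can therefore use the proof of Theorem 2 with $k=2$ and $N=1$.

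We make one change: the token $(\alpha,y)$ is always included in $\mathrm{val}_\alpha(y)$. Then $I(\mathbf A)$ never contains $\bot$. Lemmas 5 and 6 now invoke monotonicity only on instances without $\bot$, so $t$ is preserved.

Let $Q$ have arity $n$. For each list $\bar\beta$ of $n$ attributes, let $\varphi_{\bar\beta}(\bar x)$ say that each $x_i$ satisfies $\mathrm{Row}_p$ for the place $p$ of $\beta_i$, and that
$$(\mathrm{val}_{\beta_1}(x_1),\dots,\mathrm{val}_{\beta_n}(x_n))\in t .$$
This is a first-order formula. Suppose it holds of $\bar x$ in $\mathbf A$, and let $h:\mathbf A\to\mathbf B$ be a homomorphism. The image of the displayed tuple is dominated by a member of $t^{\mathbf B}$. The $i$-th entry of that member has the form $\mathrm{val}_\alpha(y)$ and contains the token $(\beta_i,h(x_i))$. This forces $\alpha=\beta_i$ and $y=h(x_i)$.

So $\varphi_{\bar\beta}$ is preserved under homomorphisms. Apply Theorem 1 to $\{\bar x\mid\bar x:\varphi_{\bar\beta}\}$, for which $\simeq$ is equality. It shows that $\varphi_{\bar\beta}$ is a finite union of conjunctive queries.

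Call an instance without $\bot$ *padded* if each $c\in K$ has a token outside $K$ that occurs in exactly the same values. On a padded instance, $\mathrm{Ov}_\alpha$ holds of all nodes with attribute $\alpha$, so our change has no effect. Also, $\mathrm{Ov}_{\alpha\beta}$ is just overlap.

Translate each conjunctive query as follows. Identify equated variables. For each way of choosing a relation for every variable, form the product of these relations. The formulas $\mathrm{Row}_p$ and $\mathrm{Ov}_\alpha$, and those that name an attribute of the wrong relation, are decided by this choice. The remaining formulas become selections $\sigma_{A\bowtie B}$ and $\sigma_{\{c\}\preceq A}$. Finally, project on the columns given by $\bar\beta$.

Let $Q'$ be the union of all these expressions. It is an $\mathcal{RA}_\preceq$ query, or an empty union. (No product is empty, since $Q$ returns nothing on the empty instance.) For padded $D$ we have $\rho(\mathrm{val}_\alpha(x))=x[\alpha]$, and so Lemma 7 gives
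$$Q'(D)=\rho\big(Q(I(\mathbf A_1(D)))\big)\simeq Q(D).$$
Any instance without $\bot$ can be padded, by adding a new token $c'$ wherever $c\in K$ occurs. This map preserves and reflects all four kinds of selection, as well as domination. Hence $Q'$ and $Q$ are equivalent on all instances without $\bot$.

Suppose finally that $Q$, and thus $Q'$, is constant-free. Let $D$ be an instance without $\bot$ over any domain. Let $F$ consist of its values and their pairwise glbs other than $\bot$. The map $a\mapsto\{b\in F:b\preceq a\}$ sends the values of $D$ to nonempty finite sets, and it preserves and reflects $=$, $\preceq$ and $\bowtie$. The equivalence therefore transfers to $D$. ■

### Proof of Theorem 5

*The query.* Take binary relations $G$ and $R$, and fix $(s,t)\in G$. A tuple $(y,x)\in R$ is *usable* if $x\bowtie s$ and $y\bowtie t$. Define the *reachable* intervals inductively: $s$ is reachable, and $x$ is reachable if some usable $(y,x)$ has $y$ overlapping a reachable interval. Let $Q$ be true if, for some $(s,t)\in G$, a reachable interval overlaps $t$. Overlaps persist when values grow, so $Q$ is monotone.

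*It is first-order.* Call $s$ and the second entries of usable tuples *left* intervals. Call $t$ and the first entries of usable tuples *right* intervals. For a left interval $p$, let $M(p)$ be the set of right intervals that overlap it. We claim that no reachable interval overlaps $t$ iff there is a left interval $p$ such that:

- $t\notin M(p)$ and $M(s)\subseteq M(p)$;
- $M(x)\subseteq M(p)$ for every usable $(y,x)$ with $y\in M(p)$.

If such a $p$ exists, induction gives $M(x)\subseteq M(p)$ for every reachable $x$. So no reachable interval overlaps $t$.

Conversely, suppose that none does. Then $s$ and $t$ are disjoint. If one of them is $\bot$, no tuple is usable and $p=s$ works. Otherwise assume, by symmetry, that $\max s<\min t$. For left $p$ and right $q$ we have
$$\min p\le\max s<\min t\le\max q .$$
Hence $p\bowtie q$ iff $\min q\le\max p$, and the sets $M(p)$ form a chain. A reachable $p$ with the largest $M(p)$ satisfies both conditions.

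These conditions are first-order in $G$, $R$ and $\bowtie$, with quantifiers over the active domain. The standard translation from calculus to algebra puts $Q$ in $\mathcal{RA}^\neg_\preceq$.

*It needs unboundedly many tuples.* Let $D_n$ have
$$G=\{([0,0],[n,n])\},\qquad R=\{([i-1,n],[0,i]):1\le i\le n\}.$$
Then $Q$ is true on $D_n$. Without the $i$-th tuple of $R$, no reachable interval extends beyond $i-1$. So $Q$ is false on every proper subinstance of $D_n$.

*Positive queries do not.* The size of an object is its number of nodes as a tree, where a value counts as one node. We claim that for each positive expression $e$ over $\mathsf{Int}$ and each $b$, there is a bound $b'$ with the following property. If $o\sqsubseteq e(\eta)$ for an environment $\eta$, and $o$ has size at most $b$, then $o\sqsubseteq e(\eta')$ for some $\eta'\sqsubseteq\eta$ of size at most $b'$. Call such an $\eta'$ a *support* of $o$.

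Boundedly many supports can be combined into one, by taking lubs of values and unions of sets. The result is still dominated by $\eta$, and by monotonicity it supports whatever its parts support. We use induction on $e$.

- A variable is supported by $o$ itself, with least objects for the other variables. Constants, tuples, projections, singletons and binary unions are immediate.
- For $\sqcup$, $\sqcap$ and positive conditions, we support the exact values of the operands. Each has size one.
- For $\bigsqcup e$, at most two members of $e(\eta)$ already have the same hull as the whole set. We support the set of these members.
- For $\bigcup_{x\in e_1}e_2$, take each $o'\in o$ and choose $w\in e_1(\eta)$ with $\{o'\}\sqsubseteq e_2(\eta,w)$. Induction on $e_2$ gives a bounded support $(\eta_1,w')$. Induction on $e_1$ gives a bounded support $\eta_2$ of $\{w'\}$. We combine all these $\eta_1$ and $\eta_2$.

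This proves the claim. If $Q$ were equivalent to a positive query on instances without $\bot$, the answer $\{()\}$ of that query on $D_n$ would have a support of size independent of $n$. The support is dominated by a subinstance of $D_n$ with at most as many tuples. The positive query, and hence $Q$, is true on that subinstance. For large $n$ it is a proper subinstance, which is a contradiction. ■

### Proof of Theorem 6

Positive queries are preserved under homomorphisms, by induction. For the converse, we adapt the encoding in the proof of Theorem 2.

Keep the symbols $\mathrm{Row}_p$, and replace the others by one binary symbol $V_\alpha$ for each attribute. In $\mathrm{rel}_p$, bind an additional variable $z_\alpha$ for each attribute $\alpha$ of $p$, require $V_\alpha(y,z_\alpha)$, and use $z_\alpha$ in place of $\mathrm{val}_\alpha(y)$. The decoding $I$ is still positive. As in Lemma 6, $Q(I(\mathbf A))$ is the value of a closed set term $t$. This term is preserved, by the hypothesis on $Q$.

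Let $\mathbf A_N(D)$ now contain the nodes of the forest and also the atoms of $D$, with $V_\alpha(x,z)$ iff $x[\alpha]=z$. Then $I(\mathbf A_N(D))=D$. By Theorem 1,
$$Q(D)\simeq(t^+)^{\mathbf A_N(D)}\quad\text{for all }N\ge1 .$$

Translate $t^+$ as in Lemma 8, splitting into further cases according to which variables denote nodes and which denote atoms of $D$. Node variables are handled by layouts. Atom variables range over the active domain, which a positive query computes. The formula $V_\alpha(x,z)$ becomes $w_x.\alpha=z$, and equalities between atom variables are kept. Atomic formulas with arguments of the wrong kind or place are false.

By the displayed equivalence, no node occurs in the value of $t^+$. A case in which a comprehension would output a node in an atom position therefore contributes nothing, and we drop it. The result is a well-typed positive query equivalent to $Q$. ■
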